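\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\E}[1]{\mathsf{E}\!\left[#1\right]}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lcap}{cap}
\DeclareMathOperator{\supp}{supp}

\title{MULTIPATH CHANNELS WITH CORRELATED SCATTERING:\\
UNBOUNDED CAPACITY AND POLAR SETS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koch and Lapidoth proved that a noncoherent multipath fading channel with
independent paths has unbounded capacity if the path variances decay faster
than exponentially. We allow correlated paths and weaken the condition: the
tail of the impulse response need only be this small after minimum-phase
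filtering. We prove converses for Gaussian channels that are superpositions of
independently fading exponential modes with a common regular Doppler spectrum.
All such channels with poles in a given compact subset of the open unit disc
have unbounded capacity if, and only if, that set has logarithmic capacity
zero. For each such channel we also find the capacity to within
$\log\log\log\SNR+O(1)$. In particular, correlated Rayleigh paths with exactly
geometric variances can have any capacity pre-loglog between $0$ and $1$.
\end{abstract}

\section{Introduction}

We ask when the capacity of a noncoherent multipath fading channel grows
without bound with the signal-to-noise ratio (SNR). Noncoherent means that the
terminals know only the law of the path gains.

With one path of finite entropy rate, capacity grows like $\log\log\SNR$
\cite{LM}. With infinitely many independent paths it may saturate. Koch and
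Lapidoth showed that it does so when the ratios of successive path variances
stay away from zero, and that it does not when the variances decay faster than
double-exponentially \cite{KLb}. In \cite{KLu} they relaxed the second
condition to faster-than-exponential decay; see also \cite{KLj}. Their scheme
sends a ladder of symbols of increasing power and then stays silent until the
echoes have died out.

These results point to exponential decay as the threshold, but they assume
uncorrelated scattering. We show that without this assumption the threshold
lies elsewhere. In place of the silence, the transmitter can send symbols that
cancel the echoes, although it does not know the fading. This extends the
theorem of \cite{KLu} to some channels whose variances decay exactly
exponentially. Our main result is a converse that shows where the improvement
ends. For Gaussian channels made of exponential modes, a set of poles forces
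unbounded capacity precisely when it is \emph{polar}, that is, of logarithmic
capacity zero.

Correlation is known to raise the noncoherent pre-log in finite-rank
block-fading models \cite{KRDH}. Logarithmic capacity is known to govern the
prediction error of singular stationary sequences, in work going back to
Rosenblatt and Babayan; see \cite{BGT}. We know of no earlier link between
logarithmic capacity and the saturation of channel capacity. Our lower bound
takes the power ladder and its single-symbol estimate from \cite{Lap,KLu}, and
its filter is akin to channel shortening \cite{FM}. The converse uses a
determinant maximization in the spirit of optimal design \cite{KW}. It also
uses an averaging argument modelled on the classical proof that the deficient
values of a meromorphic function form a set of capacity zero \cite{Nev}.

\subsection{Channel Model}

The inputs $x_1,x_2,\ldots\in\mathbb{C}$ produce the outputs
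\begin{equation}
 Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}x_{k-\ell}+Z_k,\qquad k\geq1 .
\end{equation}
The noise $\{Z_k\}$ is IID $\mathcal{CN}(0,\sigma^2)$. The path gains, the
noise, and the input are independent of each other. The processes
$\{H_k^{(\ell)}\}_k$, $\ell\geq0$, have mean zero and are jointly stationary.
\emph{They need not be independent.} We assume that
\begin{equation}\label{eq:standing}
 \alpha_\ell\triangleq\E{|H_k^{(\ell)}|^2}\leq1\quad(\ell\geq0),
 \qquad \E{\log|H_1^{(0)}|^2}>-\infty .
\end{equation}
After rescaling, this includes the model of \cite{KLu}. Our lower bound needs
no further assumptions.

Our upper bounds concern \emph{modal channels}. In these, the path gains are
jointly circularly-symmetric Gaussian with
\begin{equation}\label{eq:modal}
 \E{H_k^{(\ell)}\,\overline{H_{k'}^{(\ell')}}}
 =\phi(k-k')\int z^{\ell}\,\bar z^{\ell'}\dd\mu(z).
\end{equation}
The \emph{pole measure} $\mu$ is a probability measure on a disc
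$\{|z|\leq r\}$ with $r<1$. The function $\phi$ is the autocovariance of a
unit-variance stationary process whose mean-square error $\epsilon^2$ of
one-step prediction from the infinite past is positive. For memoryless fading,
$\epsilon^2=1$.

Thus the impulse response is a superposition of modes $\ell\mapsto z^\ell$
that fade independently, and $\mu$ describes how the power is divided among
them. If $\mu$ lives on the circle $|z|=\sqrt\rho$, then
$\alpha_\ell=\rho^\ell$, and the normalized gains $\rho^{-\ell/2}H_k^{(\ell)}$
are stationary in $\ell$, with an arbitrary spectral measure. The uniform
measure on this circle gives uncorrelated scattering.

\subsection{Channel Capacity}

As in \cite{KLu}, we put $\SNR=\mathsf{P}/\sigma^2$ and
\begin{equation}
 C(\SNR)\triangleq\liminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
\end{equation}
with the supremum taken subject to $\sum_{k=1}^n\E{|X_k|^2}\leq n\mathsf{P}$.
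All our statements concern this information capacity; we prove no coding
theorem. Logarithms are natural. The known conditions are as follows.

\begin{theorem}[\cite{KLb,KLu,KLj}]\label{thm:old}
Let the paths be independent, with summable variances and with entropy rates
$h_\ell$ satisfying
$\inf_{\ell:\alpha_\ell>0}(h_\ell-\log\alpha_\ell)>-\infty$. Then
\begin{align}
 \liminf_{\ell\to\infty}\frac{\alpha_{\ell+1}}{\alpha_\ell}>0
 &\quad\Longrightarrow\quad \sup_{\SNR>0}C(\SNR)<\infty,\label{eq:old1}\\
 \lim_{\ell\to\infty}\frac1\ell\log\frac1{\alpha_\ell}=\infty
 &\quad\Longrightarrow\quad \sup_{\SNR>0}C(\SNR)=\infty,\label{eq:old2}
\end{align}
where $0/0$ is read as $0$.
\end{theorem}

The entropy condition is stated in the normalized form in which it enters the
upper bound of \cite{KLj}.

\subsection{Main Results}

For $L\geq1$, let $\mathcal{A}_L$ be the set of filters
$a(w)=\prod_{i=1}^L(1-z_iw)=\sum_{m=0}^La_mw^m$ with all $|z_i|\leq1$. The
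smallest tail that such a filter can leave is
\begin{equation}\label{eq:eta}
 \eta_L\triangleq\inf_{a\in\mathcal{A}_L}\;\sum_{\ell>L}
 \E{\Bigl|\sum_{m=0}^La_mH_1^{(\ell-m)}\Bigr|^2}^{1/2}.
\end{equation}
We also define
\begin{equation}\label{eq:R}
 R(\SNR)\triangleq\max\Bigl\{1,\;\sup_{L\geq1}\frac1L
 \min\Bigl\{\log\SNR,\;2\log\frac1{\eta_L}\Bigr\}\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing}. If $R=R(\SNR)\geq100$, then
\begin{equation}\label{eq:lower}
 C(\SNR)\geq\log R-\log\log R+\E{\log|H_1^{(0)}|^2}-6 .
\end{equation}
In particular, capacity is unbounded if
$\limsup_{L\to\infty}\frac1L\log\frac1{\eta_L}=\infty$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:lower}.
\end{proof}

The choice $a=1$ gives $\eta_L\leq\sum_{\ell>L}\sqrt{\alpha_\ell}$, so
Theorem~\ref{thm:lower} contains \eqref{eq:old2}. For a modal channel, write
$\|\cdot\|_\mu$ for the norm of $L^2(\mu)$ and let $p(z)=\prod_i(z-z_i)$. The
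$\ell$-th summand in \eqref{eq:eta} is $\|z^{\ell-L}p\|_\mu$. Hence
\begin{equation}\label{eq:etap}
 \eta_L\leq\frac{\|p\|_\mu}{1-r}
\end{equation}
for every monic $p$ of degree $L$ with zeros in the closed unit disc.

To state the converse, define for $\delta\geq0$ the truncated logarithmic
energy
\begin{equation}
 \En_\delta(\mu)\triangleq\iint\log\frac{2e}{\max\{|z-w|,\delta\}}
 \dd\mu(z)\dd\mu(w).
\end{equation}
The logarithmic capacity of a compact set $K$ is given by
$\log(2e/\lcap K)=\min\En_0(\mu)$, where the minimum is over probability
measures on $K$ and is attained. A Borel set is polar if all its compact
subsets have logarithmic capacity zero. Countable sets are polar, and polar
sets have zero length. See \cite{Ran} for these facts.

\begin{theorem}\label{thm:upper}
Consider a modal channel.
\begin{enumerate}
\item[i)] If no polar set has $\mu$-measure one, then
$\sup_{\SNR>0}C(\SNR)<\infty$.
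\item[ii)] There is an absolute constant $c$ such that, for $\SNR\geq1$ and
$\delta=(1-r)^2/(2\sqrt{\SNR})$,
\begin{equation}
 C(\SNR)\leq\log\En_\delta(\mu)+\log\frac1{\epsilon^2}+c .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

The next theorem shows that \eqref{eq:lower} is nearly tight for every modal
channel. In particular, it determines the pre-loglog.

\begin{theorem}\label{thm:tight}
For a modal channel and $\SNR\geq e^e$,
\begin{equation}
 \bigl|C(\SNR)-\log R(\SNR)\bigr|\leq\log\log\log\SNR+c(r,\epsilon),
\end{equation}
where $c(r,\epsilon)$ depends only on $r$ and $\epsilon$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:tight}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} give the following two
corollaries, which are proved in Section~\ref{sec:cor}.

\begin{corollary}\label{cor:polar}
Fix $\phi$ and a nonempty compact subset $K$ of the open unit disc. Every
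modal channel with $\supp\mu\subseteq K$ has unbounded capacity if, and only
if, $\lcap K=0$. Moreover, if $V\triangleq\log(1/\lcap K)$ satisfies
$100\leq V<\infty$, then, with an absolute constant $c$,
\begin{equation}\label{eq:V}
 \log V-\log\log V-c\;\leq\;
 \inf_{\supp\mu\subseteq K}\;\sup_{\SNR>0}C(\SNR)
 \;\leq\;\log V+\log\frac1{\epsilon^2}+c .
\end{equation}
\end{corollary}

For explicit examples, fix $0<\rho<1$ and lengths with $d_0=1$ and
$0<d_{j+1}\leq d_j/3$. Start from $[0,1]$, and replace each interval of
generation $j$ by its two end intervals of length $d_{j+1}$. Give each
interval of generation $j$ the mass $2^{-j}$. Let $\mu$ be the image of the
resulting Cantor measure under $\theta\mapsto\sqrt\rho\,e^{\mathrm{i}\theta}$,
and let the fading be memoryless. Then each path is an IID Rayleigh process,
$\alpha_\ell=\rho^\ell$, and every finite set of path gains has a nonsingular
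covariance matrix. This channel meets all the hypotheses of \eqref{eq:old1}
except the independence of the paths.

\begin{corollary}\label{cor:cantor}
The capacity of this channel is unbounded if, and only if,
$\sum_j2^{-j}\log(1/d_j)=\infty$. In that case, as $\SNR\to\infty$,
\begin{equation}
 C(\SNR)\sim\log\Sigma,\qquad
 \Sigma\triangleq\sum_{j\geq0}2^{-j}\min\Bigl\{\log\frac1{d_j},\;\log\SNR\Bigr\}.
\end{equation}
\end{corollary}

Evaluating $\Sigma$ gives the following behaviours, all with the same law for
each individual path.
\begin{center}
\begin{tabular}{ll}
 $d_j$ for $j\geq1$ & $C(\SNR)$\\ \hline
 $3^{-j}$ & bounded\\
 $\exp(-2^j)$ & $\sim\log\log\log\SNR$\\
 $\exp(-2^{\kappa j})$, $\kappa>1$ & $\sim(1-1/\kappa)\log\log\SNR$\\
 $\exp(-2^{j^2})$ & $\sim\log\log\SNR$
\end{tabular}
\end{center}

For $\mu$ on the circle $|z|=\sqrt\rho$, the energy can be read off from the
correlation coefficients $\gamma_m$ between paths $m$ apart. The Fourier
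series of the logarithmic kernel gives the standard identity
$\En_0(\mu)=\log(2e/\sqrt\rho)+\sum_{m\geq1}|\gamma_m|^2/m$. Such a modal
channel therefore has bounded capacity whenever
$\sum_m|\gamma_m|^2/m<\infty$.

In the proofs we rescale the input so that $\sigma^2=1$. The letter $c$
denotes absolute constants and $c_r$ denotes constants that depend only on
$r$. Both may change from line to line.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

Section~\ref{sub:scheme} bounds the rate of a power ladder that is followed by
cancelling symbols. Section~\ref{sub:param} chooses its parameters.

\subsection{Capacity Lower Bound}\label{sub:scheme}

Let $L,\tau\geq1$ be integers and let $\Delta\geq1$. Put
$\mathsf{A}=4^{L+\tau}e^{\tau\Delta/2}$, and suppose that
\begin{equation}\label{eq:feasible}
 \mathsf{A}^2\leq\SNR,\qquad \mathsf{A}\,\eta_L<1 .
\end{equation}
Choose $a\in\mathcal{A}_L$ for which the sum in \eqref{eq:eta} is at most
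$1/\mathsf{A}$.

The input consists of IID blocks of length $L+\tau$. To form a block, draw
independent circularly-symmetric symbols $U_0,\ldots,U_{\tau-1}$ with
$\log|U_i|^2$ uniform on $[i\Delta,(i+1)\Delta]$. Let
$B(w)=\sum_{i<\tau}B_iw^i$ consist of the first $\tau$ terms of the power
series $\bigl(\sum_iU_iw^i\bigr)/a(w)$. Send the $L+\tau$ coefficients of
$a(w)B(w)$ in order of increasing degree. The first $\tau$ of them are
$U_0,\ldots,U_{\tau-1}$, and the last $L$ are the cancelling symbols.

The coefficients of $1/a(w)$ are dominated by those of $(1-w)^{-L}$. Hence
\[
 |B_i|\leq\binom{L+\tau-1}{L}e^{\tau\Delta/2}\leq2^{L+\tau}e^{\tau\Delta/2}.
\]
Since $\sum_m|a_m|\leq2^L$, every input has modulus at most $\mathsf{A}$, and
the power constraint holds.

If $U_i$ is sent at time $k$, then $Y_k=H_k^{(0)}U_i+W$, and $U_i$ is
independent of the pair $(H_k^{(0)},W)$. The term $W$ is the sum of three
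uncorrelated parts. The noise has variance $1$. The earlier symbols of the
present block contribute a variance of at most
$\sum_{\ell=1}^ie^{(i-\ell+1)\Delta}\leq2e^{i\Delta}$. The third part comes
from the earlier blocks. A block that began $t\geq L+\tau$ steps before time
$k$, with coefficients $B_j$, contributes
\[
 \sum_{j<\tau}B_j\sum_{m=0}^La_mH_k^{(t-j-m)} .
\]
The indices $t-j$ exceed $L$, and they are distinct as $j$ and the block vary.
By Minkowski's inequality, the bound $|B_j|\leq\mathsf{A}$, and the choice of
$a$, the earlier blocks together contribute a variance of at most $1$.

Thus $\E{|W|^2}\leq4e^{i\Delta}\leq4|U_i|^2$, and so
$\E{|Y_k|^2\mid U_i}\leq9|U_i|^2$. It follows that
\[
 h(Y_k|U_i)\leq\E{\log(9\pi e|U_i|^2)},\qquad
 h(Y_k)\geq h(Y_k|H_k^{(0)},W)=h(U_i)+\E{\log|H_1^{(0)}|^2}.
\]
Circular symmetry gives $h(U_i)=\log\Delta+\E{\log|U_i|^2}+\log\pi$. Therefore
\[
 I(U_i;Y_k)\geq\log\Delta+\Upsilon,\qquad
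 \Upsilon\triangleq\E{\log|H_1^{(0)}|^2}-\log(9e)<0 .
\]
The data symbols of all the blocks are independent. By the chain rule,
$I(X_1^n;Y_1^n)$ is at least the sum of these single-symbol terms. Hence
\begin{equation}\label{eq:ladder}
 C(\SNR)\geq\frac{\tau}{L+\tau}\,(\log\Delta+\Upsilon).
\end{equation}

\subsection{Unbounded Capacity}\label{sub:param}

Let $R\geq100$. The supremum in \eqref{eq:R} is then attained at some $L$, for
which $e^{RL}\leq\SNR$ and $\eta_L\leq e^{-RL/2}$. Take
\[
 q=\lceil\log R\rceil,\qquad \tau=qL,\qquad \Delta=R/q-6 .
\]
As $2\log16<6$, we have $\mathsf{A}^2<e^{RL}$, which gives
\eqref{eq:feasible}. Moreover, $1\leq R/(2q)\leq\Delta\leq R$ and
$2q\leq\frac52\log R$. By \eqref{eq:ladder},
\[
 C(\SNR)\geq\log\Delta-1+\Upsilon
 \geq\log R-\log\log R-\log\tfrac52-1+\Upsilon,
\]
which implies \eqref{eq:lower}. If $\frac1L\log\frac1{\eta_L}$ is not bounded
above, then $R(\SNR)\to\infty$, and the last assertion follows.

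\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

The proof of \eqref{eq:old1} rests on the fact that the received power cannot
fall quickly. With correlated paths it can fall by an arbitrarily large factor
in one step. We replace this fact by a bound on the singular values of the
time shift, in a norm adapted to the input (Section~\ref{sub:shift}). The
bound yields a description of the input that has small entropy
(Section~\ref{sub:descr}), and given this description the output carries
little further information (Section~\ref{sub:finish}).

\subsection{Preliminaries}\label{sub:prelim}

Fix $n\geq2$, and write $X$ and $Y$ for $X_1^n$ and $Y_1^n$. Let $S$ be the
shift $Sx=(0,x_1,\ldots,x_{n-1})$ on $\mathbb{C}^n$. The response of the mode
$z$ to the input $x$ is the vector
\[
 A(x;z)\triangleq(I-zS)^{-1}x,\qquad
 A_k(x;z)=\sum_{\ell=0}^{k-1}x_{k-\ell}\,z^\ell .
\]
Given $X=x$, the output is Gaussian, and $Y_k$ has variance
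$v_k(x)\triangleq1+\|A_k(x;\cdot)\|_\mu^2$. The covariance matrix of $Y$ is
the entrywise product of $[\phi(k-k')]$ with a positive definite matrix whose
diagonal is $(v_k(x))_k$. Oppenheim's inequality \cite{HJ} states that
$\det(M\circ M')\geq\det M\prod_kM'_{kk}$ for positive semidefinite $M$ and
$M'$. Since $\det[\phi(k-k')]\geq\epsilon^{2n}$, it gives
\begin{equation}\label{eq:hyx}
 h(Y|X)\geq\sum_{k=1}^n\E{\log\bigl(\pi e\,\epsilon^2v_k(X)\bigr)} .
\end{equation}

We use two consequences of the nonnegativity of relative entropy. First, if
$g>0$ is a function of a random variable $\Xi$, then
\begin{equation}\label{eq:gauss}
 h(Y_k|\Xi)\leq\E{\log(\pi g)}+\E{|Y_k|^2/g}.
\end{equation}
Second, entropy is at most the expected code length $-\log P$ under any
probability assignment $P$. For $u\geq1$, the assignment proportional to
$e^{-|j|/u}$ gives the integer $j$ a code length of at most
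\begin{equation}\label{eq:code}
 |j|/u+\log(3u).
\end{equation}

Let $\nu$ be a probability measure on the closed unit disc. It will be either
$\mu$ or a smoothed version of $\mu$. On the disc, its potential
\[
 U(\zeta)\triangleq\int\log\frac{2e}{|\zeta-w|}\dd\nu(w)
\]
is lower semicontinuous and at least $1$. Suppose that, for some $b<\infty$,
the compact set $F=\{\zeta\in\supp\nu:U(\zeta)\leq b\}$ has $\nu(F)>0$, and
put
\[
 G\triangleq b/\nu(F)\geq1 .
\]
We write $M[x]=x^\dagger Mx$. Define positive semidefinite matrices $Q_k$ and
functions $s_k$ by
\[
 Q_k[x]=\int|A_k(x;z)|^2\dd\nu(z),\qquad s_k(x)=1+Q_k[x],
\]
with $Q_k=0$ for $k\leq0$. The identity $x_k=A_k-zA_{k-1}$ and the
Cauchy--Schwarz inequality give the last two of the relations
\begin{equation}\label{eq:Qk}
 Q_k[Sx]=Q_{k-1}[x],\qquad I\preceq4\sum_{k=1}^nQ_k,\qquad Q_k\preceq nI .
\end{equation}

\subsection{Singular Values of the Shift}\label{sub:shift}

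Let $\lambda_1,\ldots,\lambda_n\geq0$ be such that $Q=\sum_k\lambda_kQ_k$ is
positive definite. Denote by $\varsigma_1(M)\geq\cdots\geq\varsigma_n(M)$ the
singular values of $M$ with respect to the norm $Q[\cdot]^{1/2}$, that is, the
ordinary singular values of $Q^{1/2}MQ^{-1/2}$. Let
\[
 \Phi(M)\triangleq\sum_{i=1}^n\log^+\varsigma_i(M).
\]
Since $e^{\Phi(M)}$ is the largest norm of an exterior power of $M$, we have
$\Phi(MM')\leq\Phi(M)+\Phi(M')$. If $|\det M|=1$, then $\Phi(M)=\Phi(M^{-1})$.

The point of the next lemma is that its bound does not depend on the weights.

\begin{lemma}\label{lem:shift}
For all such weights, $\Phi(S)\leq cGn$.
\end{lemma}

\begin{proof}
Write $\|y\|_\lambda^2=\sum_k\lambda_k|y_k|^2$, so that
$Q[x]=\int\|A(x;z)\|_\lambda^2\dd\nu(z)$. For a $Q$-orthonormal basis
$x^{(1)},\ldots,x^{(n)}$, define the measure
\[
 \mathrm{d}\omega(z)=\sum_{i=1}^n\|A(x^{(i)};z)\|_\lambda^2\dd\nu(z).
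\]
It does not depend on the basis, and its total mass is $n$. Let $D(\zeta,t)$
be the closed disc with centre $\zeta$ and radius $t$, and put
\[
 \psi(\zeta,t)=\int\min\Bigl\{1,\frac{t^2}{|w-\zeta|^2}\Bigr\}\dd\nu(w),
 \qquad\text{so that}\qquad \nu(D(\zeta,t))\leq\psi(\zeta,t)\leq1 .
\]
For $\zeta\in F$ and $0<t<1$, let $N(\zeta,t)$ be the number of singular
values of $I-\zeta S$ that are at most $t^3$.

\emph{Step 1: small singular values require mass of $\omega$ near $\zeta$.}
Suppose that $Q[x]=1$ and $Q[(I-\zeta S)x]\leq t^6$, and let $f(z)=A(x;z)$.
Since $zSf(z)=f(z)-x$,
\[
 g(z)\triangleq(z-\zeta)f(z)+\zeta x=z\,A\bigl((I-\zeta S)x;z\bigr).
\]
Hence $\int\|g\|_\lambda^2\dd\nu\leq t^6$. Abbreviate $D=D(\zeta,t)$ and
$\psi=\psi(\zeta,t)$, and let $\theta=(\int_D\|f\|_\lambda^2\dd\nu)^{1/2}$.
Apply Minkowski's inequality to $\zeta x=g-(z-\zeta)f$ on $D$, and to
$f=(g-\zeta x)/(z-\zeta)$ on its complement. This gives
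\[
 \|\zeta x\|_\lambda\sqrt{\nu(D)}\leq t\theta+t^3,\qquad
 \sqrt{1-\theta^2}\leq t^2+\frac{\|\zeta x\|_\lambda\sqrt\psi}{t}.
\]
Consequently,
\[
 1\leq\theta+\sqrt{1-\theta^2}\leq2(\theta+t^2)\sqrt{\psi/\nu(D)},
 \qquad\text{and so}\qquad 1\leq\frac{8(\theta^2+t^4)\,\psi}{\nu(D)} .
\]
Sum this over the $N(\zeta,t)$ corresponding right singular vectors. They are
$Q$-orthonormal, so their values of $\theta^2$ add up to at most $\omega(D)$.
We obtain
\begin{equation}\label{eq:count}
 N(\zeta,t)\leq
 8\,\frac{\psi(\zeta,t)\,\omega(D(\zeta,t))+nt^4}{\nu(D(\zeta,t))}.
\end{equation}

\emph{Step 2: averaging over $\zeta$.}
A square of side $2t/3$ lies in $D(\zeta,t)$ for each of its points $\zeta$.
The $\nu$-integral of $1/\nu(D(\zeta,t))$ over such a square is therefore at
most $1$. Covering by squares, we find for every $z$ that
\begin{equation}\label{eq:cover}
 \int_{D(z,t)}\frac{\mathrm{d}\nu(\zeta)}{\nu(D(\zeta,t))}\leq9,\qquad
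 \int\frac{\mathrm{d}\nu(\zeta)}{\nu(D(\zeta,t))}\leq\frac{16}{t^2}.
\end{equation}
Given $z$, let $z^*$ be a point of $F$ nearest to $z$. If
$\zeta\in F\cap D(z,t)$, then $|\zeta-z^*|\leq2t$. Thus
$\max\{t,|w-z^*|\}\leq3\max\{t,|w-\zeta|\}$ for all $w$, and
$\psi(\zeta,t)\leq9\psi(z^*,t)$. Furthermore,
\[
 \int_0^1\psi(z^*,t)\frac{\mathrm{d}t}{t}
 \leq\int\Bigl(\frac12+\log^+\frac1{|w-z^*|}\Bigr)\dd\nu(w)\leq U(z^*)\leq b .
\]
Together with the first bound in \eqref{eq:cover}, this shows for every $z$
that
\[
 \int_0^1\int_{F\cap D(z,t)}\frac{\psi(\zeta,t)}{\nu(D(\zeta,t))}
 \dd\nu(\zeta)\frac{\mathrm{d}t}{t}\leq81\,b .
\]
Integrate this against $\mathrm{d}\omega(z)$. By Tonelli's theorem,
\eqref{eq:count}, and the second bound in \eqref{eq:cover},
\begin{equation}\label{eq:avg}
 \int_F\int_0^1N(\zeta,t)\frac{\mathrm{d}t}{t}\dd\nu(\zeta)\leq8(81b+8)\,n .
\end{equation}

\emph{Step 3: from small singular values to large ones.}
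Since $\det(I-\zeta S)=1$,
\[
 \Phi(I-\zeta S)=\sum_i\log^+\frac1{\varsigma_i(I-\zeta S)}
 =3\int_0^1N(\zeta,t)\frac{\mathrm{d}t}{t}.
\]
Also $|\zeta|\,\varsigma_i(S)\leq1+\varsigma_i(I-\zeta S)$, so
\begin{equation}\label{eq:transfer}
 \Phi(S)\leq\Phi(I-\zeta S)+n\log\frac2{|\zeta|}.
\end{equation}
If $\zeta_0$ is a point of $F$ nearest to the origin, then
$|\zeta-\zeta_0|\leq2|\zeta|$ on $F$. Hence
$\int_F\log(2/|\zeta|)\dd\nu\leq U(\zeta_0)\leq b$. Integrating
\eqref{eq:transfer} over $F$ and using \eqref{eq:avg} yields
$\nu(F)\,\Phi(S)\leq cbn$.
\end{proof}

\subsection{A Short Description of the Input}\label{sub:descr}

\begin{lemma}\label{lem:descr}
Let $\E{\|X\|^2}\leq n\,\SNR$. There are a discrete function $\Theta$ of $X$
and a positive definite matrix $Q$, determined by $\Theta$, such that
\begin{gather}
 Q[X]\leq3n,\qquad
 \beta_k\triangleq\tr(Q^{-1}Q_k)\leq5s_k(X)\quad(1\leq k\leq n),
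 \label{eq:design}\\
 H(\Theta)\leq n\log G+cn+c\log(1+\SNR).\label{eq:HTheta}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the weights.}
Given $X=x$, put $j_k=\lceil\log s_k(x)\rceil$. Choose nonnegative integers
$m_1,\ldots,m_n$ that maximize
\[
 \log\det\Bigl(\sum_km_ke^{-j_k}Q_k\Bigr)-\sum_km_k,
\]
breaking ties by a fixed rule. The maximum exists and is finite, because by
\eqref{eq:Qk} the expression is finite at $m=(1,\ldots,1)$ and tends to
$-\infty$ as $\sum_km_k\to\infty$. Set
\[
 \lambda_k=m_ke^{-j_k},\quad Q=\sum_k\lambda_kQ_k,\quad
 J=\{k:m_k\geq1\},\quad \Theta=\bigl(m,(j_k)_{k\in J}\bigr).
\]
We compare the maximizer with three competitors.
\begin{itemize}
\item Replacing every $m_k$ by $\lceil m_k/2\rceil$ lowers the log-determinant
by at most $n\log2$. Hence $\sum_k\lfloor m_k/2\rfloor\leq n\log2$, and
$Q[x]\leq\sum_km_k\leq3n$.
\item Raising $m_k$ by one shows that
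$1+e^{-j_k}\beta_k\leq\det(I+e^{-j_k}Q^{-1}Q_k)\leq e$. Hence
$\beta_k\leq e(e-1)s_k(x)\leq5s_k(x)$.
\item For $k\in J$, lowering $m_k$ by one shows that
$\det(I-e^{-j_k}Q^{-1}Q_k)\leq1/e$. The eigenvalues of $e^{-j_k}Q^{-1}Q_k$ lie
in $[0,1]$, so this determinant is at least $1-e^{-j_k}\beta_k$. Hence
\begin{equation}\label{eq:leverage}
 \lambda_k\beta_k\geq1/2,\qquad k\in J.
\end{equation}
\end{itemize}
The first two comparisons prove \eqref{eq:design}.

\emph{Step 2: shifting the weights changes the determinant little.}
For an integer $t$ with $0<|t|<n$, let $Q^{(t)}=\sum_{k=1}^n\lambda_{k+t}Q_k$,
where weights with index outside $\{1,\ldots,n\}$ are zero. By \eqref{eq:Qk}
and Step~1, both $Q$ and $Q^{(t)}$ are at most $3n^2I$, and
$\tr Q^{-1}\leq20\sum_ks_k(x)$. The condition number of $Q$ and the
eigenvalues $\xi_1\geq\cdots\geq\xi_n$ of $Q^{-1}Q^{(t)}$ are therefore at
most
\[
 \Gamma\triangleq60\,n^2\sum_ks_k(x).
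\]

Let $\Pi x=(x_n,x_1,\ldots,x_{n-1})$ be the cyclic shift. It differs from $S$
by a matrix of rank one, so $\varsigma_{i+1}(\Pi)\leq\varsigma_i(S)$. In
addition, $\varsigma_1(\Pi)\leq\sqrt\Gamma$ and $|\det\Pi|=1$.
Lemma~\ref{lem:shift} thus gives
\[
 \Phi(\Pi^t)\leq|t|\,\Phi(\Pi)\leq|t|\bigl(cGn+\tfrac12\log\Gamma\bigr).
\]
By the first relation in \eqref{eq:Qk}, the inequality
$Q^{(t)}[y]\leq Q[\Pi^ty]$ holds if $t>0$ and the last $t$ entries of $y$
vanish. It also holds if $t<0$ and the first $|t|$ entries vanish. So it holds
on a subspace of codimension $|t|$, and the min-max principle gives
$\xi_{i+|t|}\leq\varsigma_i(\Pi^t)^2$. Consequently,
\begin{equation}\label{eq:detshift}
 \log\frac{\det(Q+Q^{(t)})}{\det Q}
 \leq n\log2+|t|\log\Gamma+2\Phi(\Pi^t)\leq c\,|t|\,(Gn+\log\Gamma).
\end{equation}

\emph{Step 3: the levels on $J$ vary slowly on average.}
By the Cauchy--Binet formula, $\det(\sum_{k\in J}\lambda_kQ_k)$ is a
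polynomial in the weights with nonnegative coefficients. Its logarithm is
therefore convex in $(\log\lambda_k)_{k\in J}$, with gradient
$(\lambda_k\beta_k)_{k\in J}$. Since
$Q+Q^{(t)}\succeq\sum_{k\in J}(\lambda_k+\lambda_{k+t})Q_k$, convexity and
\eqref{eq:leverage} show that the left-hand side of \eqref{eq:detshift} is at
least
\[
 \frac12\sum_{k\in J}\log\Bigl(1+\frac{\lambda_{k+t}}{\lambda_k}\Bigr).
\]
Apply this with $t$ and with $-t$. Using $j_k=\log m_k-\log\lambda_k$ and
$\sum_{k\in J}\log m_k\leq3n$, we obtain
\begin{equation}\label{eq:variation}
 \sum_{k:\;k\in J,\;k+t\in J}|j_{k+t}-j_k|\leq c\,t\,(Gn+\log\Gamma),
 \qquad t\geq1 .
\end{equation}

\emph{Step 4: the entropy of $\Theta$.}
The vector $m$ takes at most $\binom{4n}{n}\leq2^{4n}$ values, and it
determines $J=\{k_1<\cdots<k_d\}$. Since $0\leq j_{k_1}\leq\log\Gamma$, the
code \eqref{eq:code} with $u=1$ describes $j_{k_1}$ with length at most
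$\log(3\Gamma)$. Let $t_i=k_{i+1}-k_i$, and describe $j_{k_{i+1}}-j_{k_i}$
using \eqref{eq:code} with $u=Gt_i^3$. Group these increments by the value of
$t_i$. By \eqref{eq:variation} and $\sum_it_i\leq n$, their total length is at
most
\[
 \sum_{t\geq1}\frac{c\,t\,(Gn+\log\Gamma)}{Gt^3}+\sum_{i<d}\log(3Gt_i^3)
 \leq n\log G+cn+c\log\Gamma .
\]
Finally, $s_k(x)\leq1+n\|x\|^2$, so by Jensen's inequality
$\E{\log\Gamma}\leq\log\bigl(60n^3(1+n^2\SNR)\bigr)$. This proves
\eqref{eq:HTheta}.
\end{proof}

\subsection{Capacity Upper Bound}\label{sub:finish}

For Part~i), take $\nu=\mu$. The set on which a logarithmic potential is
infinite is polar \cite[Sec.~3.5]{Ran}. The hypothesis thus provides a finite
$b$ with $\nu(F)>0$, and $G$ does not depend on the SNR.

For Part~ii), let $\nu$ be the law of $\tilde z=z+\delta\chi$, where
$z\sim\mu$ and $\chi$ is independent of $z$ and uniform on the unit circle.
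The mean of $\log|w+\delta\chi|$ is $\log\max\{|w|,\delta\}$, and so
$\En_0(\nu)\leq\En_\delta(\mu)$. With $b=2\En_0(\nu)$, Markov's inequality
gives $\nu(F)\geq1/2$. Hence $G\leq4\En_\delta(\mu)$.

It remains to prove, in both cases, that
\begin{equation}\label{eq:goal}
 C(\SNR)\leq\log G+\log(1/\epsilon^2)+c .
\end{equation}

We first compare $s_k$ with $v_k$. Let $e_k(x)$ be the mean of
$|A_k(x;z)-A_k(x;\tilde z)|^2$ over $(z,\tilde z)$, where $\tilde z=z$ in
Part~i). In Part~ii) we have $|\tilde z|\leq(1+r)/2$, and the vector
\[
 A(x;z)-A(x;\tilde z)=(z-\tilde z)\,S(I-zS)^{-1}(I-\tilde zS)^{-1}x
\]
has Euclidean norm at most $2\delta\|x\|/(1-r)^2=\|x\|/\sqrt{\SNR}$. Since
$s_k,v_k\geq1$, in both cases
\begin{equation}\label{eq:compare}
 \sum_k\E{e_k(X)}\leq n,\qquad v_k\leq2(1+e_k)s_k,\qquad
 s_k\leq2(1+e_k)v_k .
\end{equation}

Take $\Theta$ and $Q$ from Lemma~\ref{lem:descr}. Let $\hat X=X+N$, where,
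given $(X,Y)$, the vector $N$ is $\mathcal{CN}(0,Q^{-1})$. Then
\begin{equation}\label{eq:chain}
 I(X;Y)\leq H(\Theta)+I(X;\hat X|\Theta)+\sum_kh(Y_k|\Theta,\hat X)-h(Y|X).
\end{equation}
The relative entropy of $\mathcal{CN}(x,Q^{-1})$ with respect to
$\mathcal{CN}(0,Q^{-1})$ is $Q[x]$. Hence $I(X;\hat X|\Theta)\leq3n$.

The quantity $\hat s_k=1+Q_k[\hat X]+\beta_k$ is a function of
$(\Theta,\hat X)$. We have $\E{Q_k[N]\mid X}=\beta_k>0$ and
$s_k\leq1+2Q_k[\hat X]+2Q_k[N]$. With \eqref{eq:design}, these give
\[
 \E{\hat s_k\mid X}=s_k+2\beta_k\leq11s_k,\qquad
 \E{s_k/\hat s_k\mid X}\leq4 .
\]
Given $X$, the output is independent of $\hat X$. By \eqref{eq:gauss} with
$g=\hat s_k$, Jensen's inequality, and \eqref{eq:compare},
\[
 \sum_kh(Y_k|\Theta,\hat X)
 \leq\sum_k\E{\log\bigl(22\pi(1+e_k)v_k\bigr)+8(1+e_k)}
 \leq\sum_k\E{\log v_k}+cn .
\]
Inserting these bounds, \eqref{eq:hyx}, and \eqref{eq:HTheta} into
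\eqref{eq:chain} yields
\[
 I(X;Y)\leq n\log G+n\log(1/\epsilon^2)+cn+c\log(1+\SNR)
\]
for every admissible input. Dividing by $n$ and letting $n\to\infty$ proves
\eqref{eq:goal}.

\section{Proof of Theorem~\ref{thm:tight}}\label{sec:tight}

Put $T=\log\SNR\geq e$ and $R=R(\SNR)\leq T$. The lower bound on $C(\SNR)$
follows from Theorem~\ref{thm:lower} if $R\geq100$, and from $C(\SNR)\geq0$
otherwise. For the upper bound we show that the received power has no peaks
that are both high and narrow.

Let $t_L$ be the least value of $\|p\|_\mu$ over monic $p$ of degree $L$ with
zeros in the closed unit disc. Then $1=t_0\geq t_1\geq\cdots$, and
$t_L\geq(1-r)\eta_L$ by \eqref{eq:etap}. A nonzero polynomial $f$ of degree at
most $L$ can be written as $\gamma\,p(z)\prod_i(1-z/z_i)$, with $p$ monic, the
zeros of $p$ in the closed unit disc, and all $|z_i|>1$. Hence
$\|f\|_\mu\geq|\gamma|(1-r)^Lt_L$, while the moduli of the coefficients of $f$
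add up to at most $2^L|\gamma|$.

Apply this to $f=A_{k+L}-z^LA_k$, whose coefficients are the inputs
$x_{k+1},\ldots,x_{k+L}$. If $\eta_L>0$ and $k\leq j\leq k+L$, we get
\[
 \|A_j\|_\mu\leq\|A_k\|_\mu+\sum_{i=1}^L|x_{k+i}|
 \leq\frac{3\cdot2^L}{(1-r)^Lt_L}\max\{\|A_k\|_\mu,\|A_{k+L}\|_\mu\}.
\]
Let $W_k=\lfloor\min\{\log v_k(X),T\}\rfloor$. The last display, the bounds
$0\leq W_k\leq T$, and \eqref{eq:R} give
\begin{equation}\label{eq:nopeak}
 W_j\leq\max\{W_k,W_{k+L}\}+c_rRL,\qquad k\leq j\leq k+L .
\end{equation}
This also holds if $\eta_L=0$, because then $T\leq RL$.

A \emph{run} is a pair consisting of an integer level $i\geq1$ and a maximal
interval of times on which $W_k\geq i$. Its \emph{height} is $\max W_k-i+1$,
with the maximum taken over the interval. The total variation
$\sum_k|W_{k+1}-W_k|$ is at most twice the number of runs. At most $2T$ runs
contain time $1$ or time $n$. Any other run of height $m$ has length at least
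$m/(c_rR)$, by \eqref{eq:nopeak} applied to its two neighbouring times.

Two distinct runs that intersect are nested, and the one of lower level has
the greater height. Runs of equal height are therefore disjoint. It follows
that
\[
 \sum_{k<n}|W_{k+1}-W_k|\leq4T+2\sum_{1\leq m\leq T}\frac{c_rRn}{m}
 \leq4T+c_rRn\log T .
\]
Coding the increments by \eqref{eq:code} with $u=R\log T$ gives
\[
 H(W_1^n)\leq n\log(R\log T)+c_rn+cT .
\]

Next, $e^{W_k}\leq v_k$ and $v_ke^{-W_k}\leq e(1+v_k/\SNR)$. Since
$\|A(x;z)\|\leq\|x\|/(1-r)$ on $\supp\mu$, we also have
$\sum_k\E{v_k}\leq c_rn\,\SNR$. By \eqref{eq:gauss} with $g=e^{W_k}$ and by
\eqref{eq:hyx},
\[
 I(X;Y)\leq H(W_1^n)+\sum_kh(Y_k|W_k)-h(Y|X)
 \leq n\Bigl(\log R+\log\log T+\log\frac1{\epsilon^2}+c_r\Bigr)+cT .
\]
Dividing by $n$ and letting $n\to\infty$ completes the proof.

\section{Proofs of the Corollaries}\label{sec:cor}

\subsection{Proof of Corollary~\ref{cor:polar}}

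By the theorem of Fekete and Szeg\H{o} \cite[Sec.~5.5]{Ran}, there are monic
polynomials $p_L$ of degree $L$, with zeros in $K$, such that
$\max_K|p_L|^{1/L}\to\lcap K$. By \eqref{eq:etap}, every $\mu$ on $K$
therefore satisfies $\sup_{\SNR}R(\SNR)\geq2V$. Theorem~\ref{thm:lower} now
gives unbounded capacity if $V=\infty$, and it gives the left-hand inequality
in \eqref{eq:V} if $100\leq V<\infty$.

If $\lcap K>0$, then the measure of least energy on $K$ has
$\En_\delta(\mu)\leq\En_0(\mu)=V+\log(2e)$. Theorem~\ref{thm:upper}~ii) shows
that its channel has bounded capacity, and it gives the right-hand inequality
in \eqref{eq:V}.

\subsection{Proof of Corollary~\ref{cor:cantor}}

Here $r=\sqrt\rho$. Let $T=\log\SNR\geq1$, so that $1\leq\Sigma\leq T$. With
probability $2^{-j-1}$, two independent samples from $\mu$ lie in the same arc
of generation $j$ but in different arcs of generation $j+1$. Their distance is
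then at least $rd_j/6$. Hence $\En_\delta(\mu)\leq\Sigma+c_r$, and
Theorem~\ref{thm:upper}~ii) gives
\begin{equation}\label{eq:cantorup}
 C(\SNR)\leq\log\Sigma+c_r .
\end{equation}
This is bounded if $\sum_j2^{-j}\log(1/d_j)<\infty$.

If the series diverges, then $\Sigma\to\infty$ with the SNR. Choose the
integer $i$ with $\Sigma/8<2^{-i}T\leq\Sigma/4$, and let $L=2^i$. Then
\[
 \sum_{j<i}2^{-j}\log\frac1{d_j}\geq\Sigma-2^{1-i}T\geq\frac\Sigma2 .
\]
Let $p$ be monic of degree $L$, with one zero in each arc of generation $i$.
Fix $z\in\supp\mu$. For each $j<i$, exactly $2^{i-j-1}$ zeros share with $z$
an arc of generation $j$ but not one of generation $j+1$, and these lie within
$d_j$ of $z$. The remaining zero lies within distance $1$. Thus
$2\log(1/|p(z)|)\geq L\Sigma/2$. By \eqref{eq:etap} and $T/L>\Sigma/8$, we
obtain $R(\SNR)\geq\Sigma/8-c_r$. Theorem~\ref{thm:lower} and
\eqref{eq:cantorup} now give $C(\SNR)\sim\log\Sigma$.

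\section{Summary}

We examined how far the condition of \cite{KLu} for unbounded capacity can be
relaxed when the paths may be correlated.
\begin{itemize}
\item Under \eqref{eq:standing}, it suffices that the filtered tails $\eta_L$
decay faster than exponentially along a subsequence.
\item A modal channel has unbounded capacity if the support of its pole
measure is polar. It has bounded capacity if the pole measure is not
concentrated on a polar set. Logarithmic capacity zero is thus the exact
condition on the set of poles.
\item For every modal channel, capacity equals $\log R(\SNR)$ to within
$\log\log\log\SNR+O(1)$. Already for $\alpha_\ell=\rho^\ell$, every pre-loglog
in $[0,1]$ occurs.
\end{itemize}

One case remains open for individual modal channels. The pole measure may be
concentrated on a polar set while its support is not polar and $R(\SNR)$ stays
bounded. Theorem~\ref{thm:tight} then limits the capacity to
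$\log\log\log\SNR+O(1)$, but we do not know whether it is always bounded.

\end{document}
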